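\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{mathtools,amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\Sdw}{\mathcal{S}_{\mathrm{dw}}}
\DeclareMathOperator{\lk}{lk}
\DeclareMathOperator{\inte}{int}

\title{Topological Limits of Converse Lyapunov Results for\\ Switched Systems with Bounded Switching Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

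\begin{document}
\maketitle

\begin{abstract}
Uniform stability of nonlinear switched systems whose switching intervals have length in $[\tau_1,\tau_2]$, with $0<\tau_1\le\tau_2<\infty$, is characterized by multiple Lyapunov functions. We ask how simple these functions can be made. In dimension $n\ge2$ their sublevel sets can be chosen connected and with connected complement, and in the plane each function can be chosen to be a norm composed with a homeomorphism. The planar result fails for every $n\ge3$. For any $\tau_1<\tau_2$ and any $N$, we construct an exponentially stable system with two Lipschitz modes for which every sublevel set of every such function has Betti numbers $b_1,\dots,b_{n-2}\ge N$. We also construct, for $n\ge3$ and $\tau_1<\tau_2$, a smooth, globally uniformly asymptotically stable system that no change of coordinates, even a mode-dependent one, makes globally exponentially stable. Thus the equivalence of Gr\"une, Sontag and Wirth does not extend to this class of signals. For $n\ge3$ the lower bound on $b_1$ is also obtained for $\tau_1=\tau_2$ with three modes, and in discrete time with two maps.
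\end{abstract}

\section{Introduction}
Given vector fields $f_1,\dots,f_M:\R^n\to\R^n$, we consider the \emph{switched system}
\begin{equation}\label{eq:sys}
\dot x(t)=f_{\sigma(t)}(x(t)),\qquad t\in\R_+,
\end{equation}
in which the signal $\sigma$ selects the active mode; see~\cite{Lib03} for background. Converse Lyapunov results are known for arbitrary switching~\cite{Mancilla00} and for dwell-time constraints~\cite{Wirth05,DelTan24}. When the switching intervals are bounded both from below and from above, Della Rossa~\cite{DR24} proved that uniform asymptotic stability is equivalent to the existence of $2M$ continuous functions, related by inequalities that involve the flows of the subsystems. For linear subsystems these functions can be taken to be norms~\cite{DR24,ProKam23}. The nonlinear theorem gives no information on their shape.

In the classical settings the shape is as simple as possible. Wilson~\cite{Wilson67} showed that the level sets of a Lyapunov function of an ordinary differential equation are homotopy spheres. Gr\"une, Sontag and Wirth~\cite{GSW99} proved, for $n\ne4,5$, that under arbitrary switching a change of coordinates makes these level sets round, and turns uniform asymptotic stability into exponential stability. For a single vector field this theory has been developed further in~\cite{Jon24,Jon26a}, and it supports the search for Lyapunov functions through invertible neural networks~\cite{Jon26b}. All these results use the decrease of the function along a flow. The functions of~\cite{DR24} need not decrease along any flow, since every subsystem may be unstable. It is thus natural to ask whether that converse theorem can be improved so as to deliver functions of the same simple shape.

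We show that the answer is positive in the plane and negative in every higher dimension. Let $0<\tau_1\le\tau_2<\infty$ be the bounds on the switching intervals.
\begin{itemize}
\item For $n\ge2$, the sublevel sets can always be chosen connected and with connected complement. For $n=2$, the functions can be chosen of the form $|T(x)|$, with $T$ a homeomorphism (Theorem~\ref{thm:positive}).
\item For $n\ge3$ and $\tau_1<\tau_2$, two Lipschitz modes can force all the intermediate Betti numbers $b_1,\dots,b_{n-2}$ of all the sublevel sets to exceed any given bound, although the system is exponentially stable (Theorem~\ref{thm:betti}).
\item For $n\ge3$ and $\tau_1<\tau_2$, there is a smooth, globally uniformly asymptotically stable system that is not globally exponentially stable in any coordinates. For the same system, no finite graph of Lyapunov inequalities with a node at each switching instant avoids unbounded Betti numbers (Theorem~\ref{thm:smooth}). This limits what can be gained from the other partitions of the signals proposed for study in~\cite[Remark~2]{DR24}.
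\item For $n\ge3$, the bound on $b_1$ also holds for $\tau_1=\tau_2$ with three modes, and for discrete-time switching between two maps (Theorem~\ref{thm:fixed} and Corollary~\ref{cor:discrete}).
\end{itemize}

The negative results we know of for a stable equilibrium concern algebraic complexity~\cite{AhmJun16}, convexity~\cite{BlaSav08,DelTanZac20,JonSch23}, or degeneracy at the equilibrium~\cite{Jon26a}. Unlike ours, those properties are not invariant under homeomorphisms. Our argument can be seen as a homological version of the one in~\cite{BlaSav08,DelTanZac20}, where it is the convex hull of a reachable set that grows. Closest in spirit is Pixton's diffeomorphism of the $3$-sphere~\cite{Pixton77}, whose Morse--Lyapunov functions must have extra critical points; see also~\cite{GLP11}. There the cause is a wildly embedded separatrix of a saddle, whereas all the solutions of our systems converge to one point. The scalar mechanism of Section~\ref{sec:block} is a deterministic relative of the flashing ratchets of statistical physics~\cite{Reimann02}.

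Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:main} contains the main results. Section~\ref{sec:fixed} treats fixed-time switching, and Section~\ref{sec:concl} lists what remains open. Two auxiliary facts are proved in the Appendix.

\emph{Notation:} We write $\R_+=[0,\infty)$, $|\cdot|$ for the Euclidean norm, $e_1,\dots,e_n$ for the canonical basis, and $\Sph$ for the unit sphere of $\R^n$. The classes $\cK_\infty$ and $\mathcal{KL}$ are the usual ones. The \emph{Betti number} $b_p(K)$ is the rank, possibly infinite, of the singular homology group $H_p(K;\Z)$.

\section{Preliminaries}\label{sec:prelim}
Let $\cI=\{1,\dots,M\}$ with $M\ge2$. We work under the hypothesis of~\cite{DR24}, which all our examples satisfy.

\begin{assumption}\label{ass}
Each $f_i$ is locally Lipschitz, vanishes at $0$, and is forward and backward complete.
\end{assumption}

The flow maps $\Phi_i^t$ of $f_i$ are then homeomorphisms of $\R^n$ fixing the origin. For $0<\tau_1\le\tau_2<\infty$, let $\Sdw(\tau_1,\tau_2)$ be the set of right-continuous, piecewise constant signals $\sigma:\R_+\to\cI$ whose discontinuities $t_1<t_2<\cdots$ satisfy, with $t_0=0$,
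\[
\tau_1\le t_{k+1}-t_k\le\tau_2\qquad\forall\,k\ge0.
\]
We denote by $\Phi_\sigma(t,x)$ the solution of~\eqref{eq:sys} starting at $x$.

\begin{defn}
System~\eqref{eq:sys} is \emph{globally uniformly asymptotically stable} (GUAS) on $\Sdw(\tau_1,\tau_2)$ if, for some $\beta\in\mathcal{KL}$, we have $|\Phi_\sigma(t,x)|\le\beta(|x|,t)$ for all $\sigma$ in this class, all $x$ and all $t\ge0$. It is \emph{uniformly exponentially stable} (UES) if one can take $\beta(r,t)=Ce^{-\rho t}r$ with $C,\rho>0$.
\end{defn}

\begin{defn}
A \emph{candidate} is a continuous $V:\R^n\to\R$ with $\alpha_1(|x|)\le V(x)\le\alpha_2(|x|)$ for some $\alpha_1,\alpha_2\in\cK_\infty$. Its \emph{sublevel sets} are the sets $\{V\le c\}$, $c>0$; they are compact neighborhoods of $0$. A \emph{Lyapunov family} for $\Sdw(\tau_1,\tau_2)$ consists of candidates $V_i^-,V_i^+$, $i\in\cI$, such that
\begin{subequations}\label{eq:lyap}
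\begin{align}
V_i^+\circ\Phi_i^t&\le e^{-t}V_i^-,&&\forall\,i\in\cI,\ \forall\,t\in[0,\tau_2-\tau_1],\\
V_j^-\circ\Phi_i^{\tau_1}&\le e^{-\tau_1}V_i^+,&&\forall\,i\ne j\in\cI.
\end{align}
\end{subequations}
\end{defn}

\begin{prop}[{\cite[Theorem 1]{DR24}}]\label{prop:DR}
Under Assumption~\ref{ass}, system~\eqref{eq:sys} is GUAS on $\Sdw(\tau_1,\tau_2)$ if and only if it has a Lyapunov family for this class.
\end{prop}

Our lower bounds use~\eqref{eq:lyap} only with the exponential factors replaced by $1$. In proving them we may therefore rescale time.

We detect homology by linking numbers~\cite{Rolfsen76}. A smoothly embedded oriented sphere $L\subset\R^n$ of dimension $n-1-p$ defines a homomorphism $\lk(\cdot,L):H_p(\R^n\setminus L;\Z)\to\Z$. Its value on a cycle is the intersection number of $L$ with a chain bounded by that cycle. Hence, if $K$ contains $p$-cycles $Z_1,\dots,Z_N$ and misses spheres $L_1,\dots,L_N$, and the matrix $(\lk(Z_j,L_k))$ is triangular with nonzero diagonal, then $b_p(K)\ge N$.

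\section{Main Results}\label{sec:main}
We first establish the improvement of Proposition~\ref{prop:DR} that is possible. We then build the systems that rule out going further.

\subsection{A Refined Converse Result}

\begin{thm}\label{thm:positive}
Let $n\ge2$ and $0<\tau_1\le\tau_2<\infty$. Suppose that Assumption~\ref{ass} holds and that~\eqref{eq:sys} is GUAS on $\Sdw(\tau_1,\tau_2)$. Then there is a Lyapunov family whose sublevel sets are all connected and have connected complement. If $n=2$, there is a Lyapunov family of the form $V_i^\pm(x)=|T_i^\pm(x)|$, where the $T_i^\pm$ are homeomorphisms of $\R^2$ fixing $0$.
\end{thm}

\begin{proof}
For a candidate $V$ define
\[
V^\uparrow(x)=\inf_{\gamma:\,0\to x}\ \max_\gamma V,\qquad V^\downarrow(x)=\sup_{\gamma:\,x\to\infty}\ \min_\gamma V,
\]
where $\gamma$ ranges over the paths from $0$ to $x$ and over the paths from $x$ tending to infinity, respectively. We have $V^\downarrow\le V\le V^\uparrow$. Appending the segment $[x,y]$ to a path then shows that $|V^\uparrow(x)-V^\uparrow(y)|$ and $|V^\downarrow(x)-V^\downarrow(y)|$ are at most the oscillation of $V$ on $[x,y]$, so both functions are continuous. Both operations are monotone and leave $\alpha(|\cdot|)$ unchanged for $\alpha\in\cK_\infty$. They commute with multiplication by positive constants and with composition by homeomorphisms fixing $0$. Thus they transform Lyapunov families into Lyapunov families.

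Take the family given by Proposition~\ref{prop:DR} and replace each member $V$ by $W=(V^\uparrow)^\downarrow$. The sets $\{V^\uparrow<c'\}$ are path connected. Hence $K=\{V^\uparrow\le c\}$, which is the nested intersection of their closures over $c'>c$, is compact and connected. The set $\{W>c\}$ is the unique unbounded component of $\R^n\setminus K$. The set $\{W\le c\}$ is the union of $K$ and the bounded components, each of which has nonempty boundary contained in $K$, so it is connected too. This proves the first statement.

Let $n=2$, and call $W_i^\pm$ the family just obtained. The functions $U_i^-=(W_i^-)^3$ and $U_i^+=e^{-\tau_1}(W_i^+)^3$ satisfy~\eqref{eq:lyap} with an additional factor $e^{-\tau_1}$ on the right-hand sides. Lemma~\ref{lem:plane} in the Appendix gives homeomorphisms with $U_i^\pm\le|T_i^\pm|\le e^{\tau_1}U_i^\pm$. The functions $|T_i^\pm|$ then satisfy~\eqref{eq:lyap}.
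\end{proof}

In particular, in the plane GUAS implies exponential stability at the switching instants in mode-dependent coordinates: with $T_i=T_i^-$ and $C=\rho=1$,
\begin{equation}\label{eq:twist}
\big|T_{\sigma(t_k)}(\Phi_\sigma(t_k,x))\big|\le Ce^{-\rho t_k}\,|T_{\sigma(0)}(x)|,\qquad\forall\,\sigma\in\Sdw(\tau_1,\tau_2),\ \forall\,x,\ \forall\,k\ge0.
\end{equation}

\subsection{A Two-Mode Building Block}\label{sec:block}
In this subsection $M=2$. We fix $n\ge3$, a degree $p\in\{1,\dots,n-2\}$, an integer $m\ge1$, and a nonempty bounded open interval $I\subset(1,\infty)$ with midpoint $\bar t$.

The idea is as follows. We place two sequences of spheres $Z_j$ and $L_k$ in $\R^n$, of dimensions $p$ and $n-1-p$. From any single point of $L_k$, by choosing the switching times, one can reach every point of many spheres $Z_j$ that link spheres $L_{k'}$ with $k'>k$. If $L_k$ is the last sphere met by a bounded invariant set, that set contains these $Z_j$ but cannot fill them in. The system is nevertheless stable, because a solution can make this outward trip only once.

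\paragraph{The radial dynamics.} Let $\phi_1^t,\phi_2^t$ be the flows on $\R$ of $\dot u=-r_i(u)$, where
\[
r_1(u)=\tfrac2\pi\sin^2(\pi u),\qquad r_2(u)=\tfrac2\pi\cos^2(\pi u).
\]
Note that $0\le r_i\le1$. Define $\omega_s(u)=\phi_1^s(\phi_2^{\bar t}(u))+1$ and $\Theta=[0,\frac14]+\frac12\Z$.

\begin{lemma}\label{lem:ratchet}
The following statements hold.
\begin{enumerate}[label=\rm(\roman*)]
\item $\phi_i^t(\Theta)\subset\Theta$ for $i=1,2$ and all $t\ge1$.
\item Let $1\le\tau_1\le\tau_2$ and $\sigma\in\Sdw(\tau_1,\tau_2)$. If $u$ is continuous, piecewise $C^1$ and $\dot u\le-r_\sigma(u)$, then $u(t)\le u(0)+\frac32-\frac{t}{2\tau_2}$.
\item There are compact intervals $J_E\subset(0,\frac14)$ and $J_F\subset(\frac14,\frac12)$, with interior points $a_E$ and $a_F$, such that for $X\in\{E,F\}$ and any $u,v\in J_X$ some $s\in I$ gives $\omega_s(u)=v$. Moreover, $\phi_2^{\bar t}$ maps $J_E\cup[a_E,a_F]\cup J_F$ into $(-\frac12,0)$.
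\item For some $d\ge1$ depending only on $I$, a sequence of $d$ maps $\omega_s$, $s\in I$, takes $a_F$ to $a_E$ with all intermediate points in $[a_E,a_F]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both flows commute with integer translations, $\phi_1^t$ fixes the integers, and $\phi_2^t(u)=\phi_1^t(u+\frac12)-\frac12$. On $(0,1)$ we use the decreasing coordinate $y=\cot(\pi u)$, in which $\phi_1^t$ is $y\mapsto y+2t$. Hence
\begin{equation}\label{eq:half}
\phi_1^t\big([0,\tfrac34]\big)\subset[0,\tfrac14],\qquad\phi_2^t\big([-\tfrac12,\tfrac14]\big)\subset[-\tfrac12,-\tfrac14],\qquad\forall\,t\ge1,
\end{equation}
which gives (i).

For (ii), by the symmetry between the modes we may assume $\sigma(0)=1$. Choose $j\in\Z$ with $u(0)\le j+\frac34<u(0)+1$. The comparison principle and~\eqref{eq:half} give $u(t_k)\le j+\frac34-\frac k2$ for all $k$. Since $u$ is nonincreasing and $k+1\ge t/\tau_2$ for $t\in[t_k,t_{k+1}]$, the bound follows.

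Now let $u\in(0,\frac12)$, that is, $y>0$. Then $u+\frac12$ has coordinate $-1/y$, so $\phi_2^{\bar t}(u)+\frac12$ has coordinate $\mu(y):=2\bar t-1/y$. If $\mu(y)>0$, then $\phi_2^{\bar t}(u)\in(-\frac12,0)$, and $\omega_s(u)$ has coordinate
\[
\mu(\mu(y))+2(s-\bar t).
\]
The increasing map $\mu$ fixes $y_E=\bar t+\sqrt{\bar t^2-1}>1$ and $y_F=1/y_E$, and $\mu(y)>y$ on $(y_F,y_E)$. Let $a_E,a_F$ be the points with these coordinates. By continuity, (iii) holds for small intervals around them.

For (iv), one step with $s$ slightly larger than $\bar t$ moves $y_F$ into $(y_F,y_E)$. Steps with $s=\bar t$ then produce a sequence increasing to $y_E$. Once the point is in $J_E$, a last step given by (iii) reaches $a_E$.
\end{proof}

\paragraph{The phase.} Write $x\ne0$ as $x=e^hw$, with \emph{height} $h\in\R$ and \emph{direction} $w\in\Sph$. From now on $E$ and $F$ denote the subspaces
\[
E=\operatorname{span}(e_1,e_2,\dots,e_{p+1}),\qquad F=\operatorname{span}(e_1,e_{p+2},\dots,e_n).
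\]
The spheres $E\cap\Sph$ and $F\cap\Sph$ have dimensions $p\ge1$ and $q:=n-1-p\ge1$, and meet only at $\pm e_1$. For $X\in\{E,F\}$ let $\delta_X(w)$ be the distance from $w$ to $X$, and put
\[
\Omega_X=\{w\in\Sph:\delta_X(w)<\tfrac14\},\qquad\Omega_X'=\{w\in\Sph:\delta_X(w)\le\tfrac18\},
\]
$\Omega=\Omega_E\cup\Omega_F$ and $\Omega'=\Omega'_E\cup\Omega_F'$. Let $\theta_E\equiv0$, and let $\theta_F:\Sph\to[0,m]$ be smooth, equal to $0$ where $w_1\le-\frac12$ and to $m$ where $w_1\ge\frac12$. For $w\in\Omega_X$ and $u\in\R$ we write
\[
[w,u]_X:=e^{u+\theta_X(w)}w,
\]
and call $u \bmod 1$ the \emph{phase} of this point. On $\Omega_E\cap\Omega_F$ we have $w_1^2=1-\delta_E^2-\delta_F^2>\frac78$, so $\theta_F-\theta_E\in\{0,m\}$ there. The phase is therefore a well-defined smooth $\R/\Z$-valued function $\varphi$ on the cone over $\Omega$.

\paragraph{The vector fields.} The block comes in two versions. In the \emph{self-similar} version, $\xi\equiv1$ and $\cJ=\Z$. In the \emph{truncated} version, $\xi:\R\to[0,1]$ is smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$, and $\cJ=\{0,1,2,\dots\}$.

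Take a smooth $\chi:\Sph\to[0,1]$ with compact support in $\Omega$ and equal to $1$ on $\Omega'$. Define radial vector fields $g_1,g_2$ by
\begin{equation}\label{eq:g}
\dot w=0,\qquad\dot h=-\chi(w)\xi(h)\,r_i(\varphi)-\big(1-\chi(w)\xi(h)\big).
\end{equation}
Next consider the \emph{sheets}
\[
\Sigma_{X,j}=\{[w,u+j]_X:\ w\in\Omega_X',\ u\in J_X\},\qquad X\in\{E,F\},\ j\in\cJ.
\]
They are compact, locally finite in $\R^n\setminus\{0\}$, and pairwise disjoint, since $J_E$ and $J_F$ are disjoint modulo $1$.

Let $G_X$ be a smooth map from $\R$ to the skew-symmetric matrices vanishing on $X^\perp$. We require its support to lie in $\inte(J_X)\setminus[a_E,a_F]$, and its range to contain $\alpha(e_1e_k^\top-e_ke_1^\top)$ for all $\alpha\in[0,2\pi]$ and all $e_k\in X$, $k\ne1$. One bump function for each $k$, with disjoint supports, achieves this. Let $\zeta:\R_+\to[0,1]$ be smooth, equal to $1$ near $0$ and to $0$ on $[\frac1{10},\infty)$. Define $\Psi$ to be the identity off the sheets, and on $\Sigma_{X,j}$ put
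\[
\Psi\big([w,u+j]_X\big)=\big[\exp\big(\zeta(\delta_X(w))\,G_X(u)\big)w,\ u+j\big]_X .
\]
These rotations preserve $\delta_X$ and are trivial near the boundary of the sheet. So $\Psi$ is a diffeomorphism of $\R^n\setminus\{0\}$, whose inverse is obtained by changing the sign of $G_X$. It preserves each sheet and the phase. It preserves the height on $\Sigma_{E,j}$, and changes it by at most $m$ on $\Sigma_{F,j}$.

The \emph{block with parameters $(p,I,m)$} is the pair
\[
f_1=\Psi_*g_1,\qquad f_2=g_2,\qquad f_1(0)=f_2(0)=0,
\]
where $\Psi_*$ denotes push-forward. Both fields are complete, because $|\dot h|\le1$ in~\eqref{eq:g}. They are smooth off the origin, equal $-x$ outside the cone over $\Omega$, and leave that cone invariant. In the self-similar version they commute with the dilation $x\mapsto ex$, so their derivatives are bounded and they are globally Lipschitz. In the truncated version they equal $-x$ for $|x|\le1/e$, so they are smooth on $\R^n$.

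\begin{lemma}\label{lem:stable}
For both versions, all $1\le\tau_1\le\tau_2$ and all $\sigma\in\Sdw(\tau_1,\tau_2)$,
\[
|\Phi_\sigma(t,x)|\le e^{3m+2}\,e^{-t/(2\tau_2)}|x|,\qquad\forall\,x\in\R^n,\ \forall\,t\ge0.
\]
\end{lemma}

\begin{proof}
Only solutions $x(t)$ in the cone over $\Omega$ need to be considered. Put $z(t)=\Psi^{-1}(x(t))$ when $\sigma(t)=1$, and $z(t)=x(t)$ when $\sigma(t)=2$. The heights of $x$ and $z$ differ by at most $m$. It thus suffices to prove that the height of $z$ satisfies
\begin{equation}\label{eq:height}
h(t)\le h(0)+m+\tfrac32-\tfrac{t}{2\tau_2}.
\end{equation}

Between switching instants $z$ follows $g_\sigma$, so its direction is constant. For $k\ge1$ we have $z(t_k)=\Psi^{\pm1}(z(t_k^-))$. Call $t_k$ an \emph{$X$-instant} if $z(t_k^-)$ lies in a sheet $\Sigma_{X,j}$; at the other instants $z$ does not jump. The phase of $z$ is continuous, so it has a continuous real lift $u(t)$. Between switching instants $\dot u=\dot h\le-r_\sigma(u)$, because $r_i\le1$. By Lemma~\ref{lem:ratchet}(ii), inequality~\eqref{eq:height} follows if the jumps of $h$ up to any time sum to at most $m$. These jumps occur only at $F$-instants.

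We claim that no $F$-instant $t_{k'}$ comes after an $E$-instant $t_k$. Suppose otherwise. On $[t_k,t_{k'}]$ the direction stays in $\Omega'$, so $\chi=1$. Also $\xi(h)=1$ on this interval. Indeed, in the truncated version the closed unit ball meets no sheet, so if $z$ entered it, it would stay there and $t_{k'}$ would not be an $F$-instant. Hence $\dot u=-r_\sigma(u)$ on $[t_k,t_{k'}]$. Since $u(t_k)\in J_E+\Z\subset\Theta$, Lemma~\ref{lem:ratchet}(i) gives $u(t_{k'})\in\Theta$. But $\Theta$ is disjoint from $J_F+\Z$, which proves the claim.

Consequently the direction does not change between consecutive $F$-instants. The jumps of $h$, which equal $\theta_F(w(t_k))-\theta_F(w(t_k^-))$, therefore telescope, and their partial sums are at most $m$.
\end{proof}

\begin{defn}
For a two-mode system and $s\in I$, put $P_s=\Phi_1^s\circ\Phi_2^{\bar t}$. Given an integer $\ell\ge1$, a set is \emph{$(I,\ell)$-invariant} if every composition of exactly $\ell$ maps $P_s$, $s\in I$, sends it into itself.
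\end{defn}

We set $\kappa=n+1+d$, which depends only on $n$ and $I$. For $j,k\in\Z$ we introduce the spheres
\[
Z_j=\{[w,a_E+j]_E:\ w\in E\cap\Sph\},\qquad L_k=\{[w,a_F+k]_F:\ w\in F\cap\Sph\}.
\]

\begin{lemma}\label{lem:link}
Consider a two-mode system satisfying Assumption~\ref{ass} that coincides with the block on the cone over $\Omega$. Let $K\subset\R^n$ be bounded and $(I,\ell)$-invariant. Suppose that $K$ meets some $L_k$, with $k\ge n$ in the truncated version. Then
\[
b_p(K)\ge\Big\lfloor\frac{m-1-\kappa}{\ell}\Big\rfloor .
\]
\end{lemma}

\begin{proof}
We may assume $m\ge\kappa+2$. Since $K$ is bounded, we may take $k$ to be the largest index with $K\cap L_k\ne\emptyset$.

\emph{Step 1: steering.} Let $w\in X\cap\Sph$, $u,v\in J_X$ and $j-1\in\cJ$. By Lemma~\ref{lem:ratchet}(iii), mode $2$ takes $[w,u+j]_X$ in time $\bar t$ to a point with phase in $(-\frac12,0)$, which $\Psi^{-1}$ fixes. For a suitable $s\in I$, the flow of $g_1$ takes that point to $[w,v+j-1]_X$ in time $s$. Applying $\Psi$ gives
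\begin{equation}\label{eq:steer}
P_s\big([w,u+j]_X\big)=\big[\exp(G_X(v))\,w,\ v+j-1\big]_X .
\end{equation}
So one step lowers the index $j$ by one and applies a rotation of our choice in any coordinate plane of $X$ containing $e_1$. The choice $v=a_X$ applies no rotation.

Start at any point of $L_k$. With $q$ rotations we bring the direction to $e_1$, cancelling one coordinate at a time. One more step, with $v=a_F$, leads to
\[
[e_1,\,a_F+k-q-1]_F=[e_1,\,a_F+k+m-q-1]_E .
\]
Next apply the $d$ steps of Lemma~\ref{lem:ratchet}(iv). The direction remains $e_1$, because $\Psi$ fixes all points with phase in $[a_E,a_F]$ or in $(-\frac12,0)$. We arrive at $[e_1,a_E+k+m-q-1-d]_E$. Finally, $p$ rotations lead to any prescribed direction in $E\cap\Sph$, and we append one or more steps with $v=a_E$. Since $q+1+d+p+1=\kappa$, we have shown:
\begin{quote}
for $\kappa\le\nu\le m-2$, every point of $Z_{k+m-\nu}$ is reached from every point of $L_k$ in exactly $\nu$ steps.
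\end{quote}
In the truncated version, $k\ge n$ ensures that all the indices used are nonnegative and all the heights positive, so the truncation plays no role.

\emph{Step 2: linking.} The sphere $Z_j$ bounds the ball of radius $e^{a_E+j}$ in $E$. The sphere $L_{k'}$ meets $E$ exactly at
\[
-e^{a_F+k'}e_1\qquad\text{and}\qquad e^{a_F+k'+m}e_1 .
\]
Both intersections are transverse, since $\theta_F$ is constant near $\pm e_1$ and so the tangent space of $L_{k'}$ there is $E^\perp$. As $a_E<a_F<a_E+1$, the ball contains neither point if $j\le k'$, and only the first one if $j=k'+1$. Thus
\begin{equation}\label{eq:lk}
\lk(Z_j,L_{j-1})=\pm1,\qquad\lk(Z_j,L_{j'-1})=0\quad\text{for }j<j'.
\end{equation}

Consider the indices $j=k+m-\nu$, where $\nu$ is a multiple of $\ell$ in $[\kappa,m-2]$. There are at least $\lfloor(m-1-\kappa)/\ell\rfloor$ of them. For each one, $Z_j\subset K$ by Step~1, and $L_{j-1}\cap K=\emptyset$ because $j-1>k$. By~\eqref{eq:lk}, the matrix of linking numbers is triangular with nonzero diagonal, and the bound follows.
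\end{proof}

\subsection{Topological Lower Bounds}
We combine several blocks as follows. The closure of $\Omega$ misses $(e_2+e_n)/\sqrt2$, so for any open spherical cap there is a diffeomorphism $\lambda$ of $\Sph$ sending this closure into the cap. To \emph{place a block in the cap at scale $R$} means to push it forward by $e^hw\mapsto Re^h\lambda(w)$. This map multiplies norms by $R$ and commutes with dilations, so it preserves the field $-x$ and the estimate of Lemma~\ref{lem:stable}.

Given blocks placed in pairwise disjoint caps, we let each act on the cone over its cap, and set $f_1=f_2=-x$ elsewhere. Every solution is then a solution of a single block or of $\dot x=-x$. Lemma~\ref{lem:link} applies to each block after the corresponding change of coordinates.

\begin{thm}\label{thm:betti}
Let $n\ge3$, $0<\tau_1<\tau_2<\infty$ and $N\ge1$. There are two globally Lipschitz vector fields on $\R^n$, vanishing at $0$ and smooth elsewhere, such that~\eqref{eq:sys} is UES on $\Sdw(\tau_1,\tau_2)$, and every member $V$ of every Lyapunov family for this class satisfies
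\[
b_p(\{V\le c\})\ge N,\qquad\forall\,c>0,\ \forall\,p\in\{1,\dots,n-2\}.
\]
\end{thm}

\begin{proof}
Rescale time so that $\tau_1=1$. Let $I=(1,\tau_2)$ and $m=N+\kappa+1$, taking $N$ to be an integer. Place the self-similar blocks $(p,I,m)$, $p=1,\dots,n-2$, in disjoint caps at scale $1$. The resulting fields are smooth off the origin and commute with $x\mapsto ex$, so they are globally Lipschitz. The system is UES by Lemma~\ref{lem:stable}.

Given a Lyapunov family, define
\[
U_1=V_1^+\circ\Phi_1^{-\tau_1},\qquad U_2=V_2^-,\qquad U_3=V_2^+\circ\Phi_2^{\bar t-\tau_1},\qquad U_4=V_1^-\circ\Phi_2^{\bar t}.
\]
By~\eqref{eq:lyap}, $U_1\ge U_2\ge U_3\ge U_4\ge U_1\circ P_s$ for all $s\in I$. Hence $U_j\circ P_s\le U_1\circ P_s\le U_4\le U_j$ for each $j$, so every sublevel set of $U_j$ is $(I,1)$-invariant. Such a set is a bounded neighborhood of $0$, so for each block it contains $L_k$ when $k$ is negative enough. Lemma~\ref{lem:link} gives $b_p\ge N$ for every $p$. Finally, the sublevel sets of $U_1,\dots,U_4$ are homeomorphic to those of the four functions $V_i^\pm$.
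\end{proof}

The two remaining degrees, $0$ and $n-1$, correspond to extra components of a sublevel set and of its complement. By Theorem~\ref{thm:positive}, these cannot be forced.

\begin{cor}\label{cor:critical}
For the systems of Theorem~\ref{thm:betti}, no member of a Lyapunov family has a sublevel set that is convex, star-shaped, or homeomorphic to such a set. Every member that is $C^1$ off the origin has an unbounded set of critical points.
\end{cor}

\begin{proof}
No sublevel set is contractible, since $b_1\ge1$. The second statement follows from Lemma~\ref{lem:critical} in the Appendix.
\end{proof}

One may hope to avoid this phenomenon by using smooth vector fields, or by replacing~\eqref{eq:lyap} with a larger graph of inequalities. The next definition, modeled on~\cite{AJPR14,PEDJ16}, covers every finite graph along which each admissible signal can be read with a node at each switching instant. This includes both graphs of~\cite{DR24}.

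\begin{defn}
A finite set $\cV$ of candidates is \emph{path-complete} on $\Sdw(\tau_1,\tau_2)$ if, for every $\sigma$ in this class and every $k\ge1$, there are $V_0,\dots,V_k\in\cV$ such that
\[
V_{j+1}\circ\Phi_{\sigma(t_j)}^{t_{j+1}-t_j}\le V_j\quad\text{on }\R^n,\qquad j=0,\dots,k-1.
\]
\end{defn}

In the next statement, the threshold $1$ on $\tau_1$ can be replaced by any positive number by rescaling time.

\begin{thm}\label{thm:smooth}
For each $n\ge3$ there are two complete $C^\infty$ vector fields on $\R^n$, equal to $-x$ on the unit ball, such that the following hold for all $1\le\tau_1<\tau_2<\infty$.
\begin{enumerate}[label=\rm(\alph*)]
\item System~\eqref{eq:sys} is GUAS on $\Sdw(\tau_1,\tau_2)$.
\item Every finite set of candidates that is path-complete on $\Sdw(\tau_1,\tau_2)$ contains a function $V$ with
\[
\lim_{c\to\infty}b_p(\{V\le c\})=\infty,\qquad\forall\,p\in\{1,\dots,n-2\}.
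\]
\item There are no homeomorphisms $T_1,T_2$ of $\R^n$ fixing $0$ and constants $C,\rho>0$ for which~\eqref{eq:twist} holds. In particular, no homeomorphic change of coordinates makes the system UES on $\Sdw(\tau_1,\tau_2)$.
\end{enumerate}
\end{thm}

\begin{proof}
Enumerate by $k=1,2,\dots$ all the triples $(p,I,m)$ in which $I$ has rational endpoints, and choose a sequence of pairwise disjoint caps. Place the $k$-th truncated block in the $k$-th cap at scale $e^k$. This block equals $-x$ for $|x|\le e^{k-1}$. Thus only finitely many blocks differ from $-x$ on any bounded set, and the resulting fields are smooth, complete, and equal to $-x$ on the unit ball.

(a) A solution starting at $x$ either equals $e^{-t}x$ or is a solution of one of the finitely many blocks with $e^{k-1}<|x|$. By Lemma~\ref{lem:stable},
\[
|\Phi_\sigma(t,x)|\le C(|x|)\,|x|\,e^{-t/(2\tau_2)}
\]
for a positive nondecreasing function $C$, which we may enlarge to be continuous. This proves GUAS.

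For (b) and (c) we use the following fact.
\begin{quote}
$(\star)$ For every interval $I$ in the list and all integers $\ell,N\ge1$, there is a ball centered at $0$ such that every bounded $(I,\ell)$-invariant set containing it has $b_1,\dots,b_{n-2}\ge N$.
\end{quote}
To see this, take a ball that meets the sphere $L_n$ of each of the blocks $(p,I,\ell N+\kappa+1)$, $p=1,\dots,n-2$, and apply Lemma~\ref{lem:link}.

(b) Let $\cV$ be path-complete. The sets
\[
\mathcal D(V,V',i)=\{t\in\R:\ V'\circ\Phi_i^t\le V\text{ on }\R^n\},\qquad V,V'\in\cV,\ i\in\{1,2\},
\]
are closed and finite in number, so the union of their boundaries is closed and nowhere dense. Choose an open interval $I\subset(\tau_1,\tau_2)$ with rational endpoints that misses this union. Any of these sets that contains the midpoint $\bar t$ of $I$ then contains all of $I$.

Apply path-completeness to the signal that starts in mode $2$ and switches every $\bar t$ time units. We obtain $V_0,\dots,V_{2|\cV|}\in\cV$, and by the choice of $I$ they satisfy $V_{2j+2}\circ P_s\le V_{2j}$ for all $s\in I$. Two of the functions with even index coincide, say $V:=V_{2j}=V_{2j+2\ell}$ with $\ell\ge1$. The sublevel sets of $V$ are $(I,\ell)$-invariant and eventually contain any given ball, so $(\star)$ gives the conclusion.

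(c) Suppose that~\eqref{eq:twist} holds. Take an interval $I\subset(\tau_1,\tau_2)$ from the list, and $\ell\ge1$ with $Ce^{-2\rho\ell}\le1$. Apply~\eqref{eq:twist} at $t_{2\ell}\ge2\ell$ to signals starting in mode $2$. It shows that the sets $\{|T_2|\le c\}$ are $(I,\ell)$-invariant. These sets are compact and contractible, and they eventually contain any given ball. This contradicts $(\star)$.
\end{proof}

\begin{rem}[Decrease over several intervals]
By $(\star)$, the limit in (b) also holds for any candidate $V$ such that $V(\Phi_\sigma(t_{2\ell},x))\le V(x)$ for some fixed $\ell\ge1$, all $\sigma\in\Sdw(\tau_1,\tau_2)$ and all $x$. So allowing the function to increase over a bounded number of switching intervals does not help either.
\end{rem}

\begin{rem}[Both bounds are needed]
If a candidate satisfies $V\circ\Phi_i^t\le e^{-t}V$ for all $t\ge0$, the flow contracts each of its sublevel sets to the origin inside itself. The converse theorem for dwell-time signals, which corresponds to $\tau_2=\infty$, provides functions of this kind~\cite[Proposition~1]{DelTan24}. If instead $0=\tau_1<\tau_2$, inequalities~\eqref{eq:lyap} force all the $V_i^\pm$ to be equal and to decrease in this way. The obstruction of Theorem~\ref{thm:betti} thus occurs for all $0<\tau_1<\tau_2<\infty$, and disappears when either bound is removed.
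\end{rem}

\section{Fixed-Time Case}\label{sec:fixed}
When $\tau_1=\tau_2$, a point has finitely many successors, so a cycle cannot be swept out by varying the switching times. With a third mode we can still produce loops, as differences of two images of one path.

\begin{thm}\label{thm:fixed}
Let $n\ge3$, $\tau>0$ and $N\ge1$. There are three globally Lipschitz vector fields on $\R^n$, vanishing at $0$ and smooth elsewhere, such that~\eqref{eq:sys} is UES on $\Sdw(\tau,\tau)$, and every member $V$ of every Lyapunov family for this class satisfies $b_1(\{V\le c\})\ge N$ for all $c>0$.
\end{thm}

\begin{proof}
We may take $\tau=1$ and $N$ an integer. Put $m=4N+1$.

\emph{Construction.} Parametrize the open upper half-space of $\R^3$ by $(y_1,y_2,h)\mapsto e^h(y_1,y_2,1)$. In these coordinates consider, for $u\in\R$, the embedded circle
\[
C_u:\quad\alpha\mapsto\Big(\sin\alpha,\ \sin2\alpha,\ u+\tfrac{2m+1}{4}\cos\alpha\Big).
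\]
Its projection to the $y$-plane is a figure eight with one transverse double point, over which the two values of $h$ differ by $m+\frac12$. So $C_u$ and $C_v$ are disjoint unless $|u-v|\in\{0,m+\frac12\}$. For $v-u>m+\frac12$ a horizontal plane separates them, and as $v-u$ decreases through $m+\frac12$ exactly one crossing changes. Hence, for integers $j$ and $k$,
\begin{equation}\label{eq:lkC}
\lk(C_j,C_{j+m})=\pm1,\qquad\lk(C_j,C_k)=0\quad\text{for }k>j+m.
\end{equation}

Let $Y_0$ be a closed tubular neighborhood of $C_0$, so thin that its dilates $Y_j=e^jY_0$, $j\in\Z$, are pairwise disjoint. Give $Y_0$ coordinates $(\alpha,z)$, with $\alpha\in\R/2\pi\Z$, $z$ in the closed unit disc, and $C_0=\{z=0\}$. Transport them to $Y_j$ by dilation. With $\zeta$ as in Section~\ref{sec:block}, the twist
\[
\vartheta(\alpha,z)=(\alpha+2\pi\zeta(|z|),\,z)
\]
is the identity near the core and near the boundary of the tube.

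Let $\varpi(x)=(x_1,x_2,|(x_3,\dots,x_n)|)\in\R^3$. If $\varpi(x)\in Y_j$ with $j$ even, define $\Psi(x)$ by applying $\vartheta$ to $\varpi(x)$ and keeping the direction of $(x_3,\dots,x_n)$. Otherwise put $\Psi(x)=x$. Then $\Psi$ is a diffeomorphism of $\R^n\setminus\{0\}$ commuting with $x\mapsto e^2x$. We set
\[
f_1(x)=f_2(x)=-x,\qquad f_3=\Psi_*f_1,\qquad f_3(0)=0.
\]
These fields have the stated regularity. Their time-one maps are $A(x)=x/e$ for modes $1$ and $2$, and $B=\Psi\circ A\circ\Psi^{-1}$ for mode $3$.

\emph{Stability.} The maps $A$ and $B$ agree off the sets $\varpi^{-1}(Y_j)$, and both send $\varpi^{-1}(Y_j)$ onto $\varpi^{-1}(Y_{j-1})$. In the tube coordinates, $A$ acts as the identity and $B$ as $\vartheta^{\pm1}$. Since $\varpi$ preserves norms, any composition of $k$ of these maps multiplies $|x|$ by at most $Ce^{-k}$, where $C$ is the ratio of the largest to the smallest norm on $Y_0$. Together with the Lipschitz bound between switching instants, this gives UES.

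\emph{Loops.} By~\eqref{eq:lyap}, $V_j^*\circ\Phi_i^1\le V_i^*$ for $i\ne j$ and each sign $*$. A sublevel set $K$ of $V_i^*$ is therefore invariant under the two maps $Q,Q'$ given by the mode sequences
\[
1212,\ 1213\quad(i=1),\qquad2121,\ 2123\quad(i=2),\qquad3121,\ 3131\quad(i=3).
\]
In each pair, exactly one factor $A$ is replaced by $B$. Thus $Q$ and $Q'$ lower the index of a tube by $4$, and act in the tube coordinates as powers of $\vartheta$ whose exponents differ by one.

The path component $K_0$ of the origin in $K$ is also invariant under $Q$ and $Q'$, and $b_1(K)\ge b_1(K_0)$. As $K_0$ is a bounded neighborhood of $0$, there is a largest integer $k$ such that $\varpi(K_0)$ meets $C_k$. Take a path in $K_0$ from a point over $C_k$ to the origin, and let $\gamma$ be its part up to the first point over $\partial Y_k$.

The paths $Q\gamma$ and $Q'\gamma$ have the same endpoints, so their difference is a $1$-cycle $Z$ in $K_0$. Its projection $\varpi Z$ lies in $Y_{k-4}$, and the net change of the angle $\alpha$ along it is $\pm2\pi(\zeta(0)-\zeta(1))=\pm2\pi$. For $\nu=1,\dots,N$, the cycle $Q^{\nu-1}Z$ therefore lies in $K_0$, and its projection is homologous in $Y_{k-4\nu}$ to $\pm C_{k-4\nu}$.

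For $\nu'=1,\dots,N$ we have $k-4\nu'+m>k$, so $\lk(\varpi(\cdot),C_{k-4\nu'+m})$ is a homomorphism on $H_1(K_0;\Z)$. By~\eqref{eq:lkC}, its value on $Q^{\nu-1}Z$ is $\pm1$ for $\nu=\nu'$ and $0$ for $\nu>\nu'$. Hence $b_1(K_0)\ge N$.
\end{proof}

\begin{cor}\label{cor:discrete}
For every $n\ge3$ and $N\ge1$ there are two bi-Lipschitz homeomorphisms $A,B$ of $\R^n$ fixing $0$ with the following properties. The system $x(k+1)\in\{A(x(k)),B(x(k))\}$ is uniformly exponentially stable under arbitrary switching, and every candidate $V$ with $V\circ A\le V$ and $V\circ B\le V$ satisfies $b_1(\{V\le c\})\ge N$ for all $c>0$.
\end{cor}

\begin{proof}
Take $A$ and $B$ from the previous proof; they are time-one maps of globally Lipschitz fields. The sublevel sets of $V$ are invariant under $Q=A^4$ and $Q'=B\circ A^3$, which is all that the argument used.
\end{proof}

\section{Conclusion}\label{sec:concl}
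For switching intervals bounded from below and from above, the converse theorem of~\cite{DR24} can be refined to give connected sublevel sets with connected complement when $n\ge2$, and discs when $n=2$. For $n\ge3$ and $\tau_1<\tau_2$, no bound on the intermediate Betti numbers holds for all stable systems, and asymptotic stability cannot in general be turned into exponential stability by changing coordinates. In particular, templates consisting of convex functions composed with invertible maps cannot provide a Lyapunov family for every stable system.

We have not treated two modes with $\tau_1=\tau_2$, where the signal is periodic, nor degrees $p\ge2$ in the fixed-time case. The examples of Theorems~\ref{thm:betti} and~\ref{thm:fixed} are only Lipschitz at the origin, and the smooth example of Theorem~\ref{thm:smooth} constrains only the large sublevel sets. Whether the same phenomena occur for polynomial vector fields is left open.

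\appendix
\section{Technical Lemmas}

\begin{lemma}\label{lem:plane}
Let $W$ be a candidate on $\R^2$ whose sublevel sets are connected and have connected complement. For every $\varepsilon>0$ there is a homeomorphism $T$ of $\R^2$ with $W\le|T|\le e^{\varepsilon}W$.
\end{lemma}

\begin{proof}
Let $\lambda=e^{\varepsilon/3}$ and $K_k=\{W\le\lambda^k\}$ for $k\in\Z$, so that $K_k\subset\inte K_{k+1}$. The complement of $K_k$ in the Riemann sphere is a simply connected domain, hence a conformal image of the unit disc. The image of a circle of radius close to $1$ bounds a closed Jordan disc $D_k$ with
\[
K_k\subset\inte D_k\subset D_k\subset\inte K_{k+1}.
\]
By the planar annulus theorem~\cite[Chapter 2]{Rolfsen76}, $D_k\setminus\inte D_{k-1}$ can be mapped homeomorphically onto $\{\lambda^{k+1}\le|y|\le\lambda^{k+2}\}$, inner boundary to inner boundary. A homeomorphism of one boundary circle of a round annulus extends radially. We can therefore adjust these maps, successively for $k=\pm1,\pm2,\dots$, so that they agree on common boundaries.

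The discs $D_k$ exhaust $\R^2$ as $k\to\infty$ and shrink to $0$ as $k\to-\infty$. Setting $T(0)=0$, we thus obtain a homeomorphism $T$ of $\R^2$. On the $k$-th annulus we have $\lambda^{k-1}<W\le\lambda^{k+1}\le|T|\le\lambda^{k+2}$, which gives the bounds.
\end{proof}

The last statement is a standard deformation argument.

\begin{lemma}\label{lem:critical}
Let $V$ be a candidate that is $C^1$ off the origin. If its set of critical points is bounded, then $\{V\le c\}$ is contractible for all large $c$.
\end{lemma}

\begin{proof}
For large $c$, $\nabla V\ne0$ on a neighborhood of $\{V\ge c\}$. A partition of unity gives a smooth vector field $g$ on this neighborhood with $\nabla V\cdot g<-1$. Since the sublevel sets are compact, the flow of $g$ takes each point of $\{V\ge c\}$ to $\{V=c\}$ in finite time. By transversality, this time depends continuously on the point. Hence $\{V\le c\}$ is a deformation retract of $\R^n$.
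\end{proof}

\end{document}
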